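# Truthful Hypothesis Elicitation for Federated Learning: a Coupling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning depends on users handing over the models they actually trained. Liu and Wei proposed paying for these models with the Correlated Agreement (CA) mechanism. Their main theorem says that truthful reporting is then a Bayesian Nash Equilibrium, with or without ground truth labels. This paper proves the theorem without computing any expected payment. We couple the bonus and the penalty of CA so that either they cancel for every report, or the truthful report earns the largest possible score. The proof takes three short paragraphs and uses no lemma. We also make explicit a condition on beliefs that the original proof uses tacitly, and show that the theorem is false without it. The same argument gives the exact condition for binary labels, and a similar coupling explains when CA rewards accuracy.

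## 1 Introduction

In federated learning [1], users keep their data and contribute locally trained hypotheses. A self-interested user may contribute a degraded hypothesis unless the payment discourages it. Liu and Wei [2] address this with CA, which pays a bonus for agreeing with a reference on the same sample and charges a penalty for agreeing with it on unrelated samples. Their main result (Theorems 2 and 4 of [2]) is that no agent gains by misreporting while the others are truthful. The proof expands the expected payment of an arbitrary strategy and compares it with the truthful one. We ask: *Can the truthfulness of CA be seen without evaluating either payment?*

It can. The mean of a bonus minus a penalty does not depend on how the two are jointly drawn, so we may draw the two reference labels to be equal as often as possible. When they are equal, every report earns 0. When they differ, the truthful report earns 1, which is the maximum. This covers both settings of [2].

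**With ground truth verification.** The designer holds labeled samples, and the reference is the label.

**With features only.** The designer holds unlabeled samples, and the reference is another agent's prediction.

The number of classes, the class prior, the hypothesis spaces and the training procedures are all arbitrary. Complete proofs are in the Appendix.

### 1.1 Related works

**Information elicitation.** CA is due to Shnayder, Agarwal, Frongillo and Parkes [4], who extend Dasgupta and Ghosh [3]. Theirs is the simplest earlier proof we know. It expands the expected payment over signals and reports (Eq. (15) there), reduces to deterministic strategies (Lemma 3.2), and bounds the result by the sum of the positive entries of a correlation matrix (Theorem 5.2). The proof in [2] omits the reduction and carries the strategy through a triple sum. Other treatments place CA in a general theory, using data processing inequalities [5], convex duality [6] or power diagrams [7]. Writing the bonus and the penalty with a single report, and comparing posterior with prior, are standard devices; see [7].

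The direct proofs are already short. What we remove is their computation: our proof has no strategy matrix, no sum over labels, and no formula for either payment.

Our construction is the classical maximal coupling [8, Section 4.2], which we build in one sentence. The earlier proofs correspond to the description of total variation distance as a maximum over tests, and ours to its description as a minimum over couplings. We know of no earlier use of the latter for this theorem. Zhang et al. [9] use couplings in peer prediction for a different purpose, namely stochastic dominance for modified mechanisms. Frongillo, Kash and Monroe [10] study the failure of truthfulness when agents know more than their reports express. Section 3.3 is an instance of that phenomenon.

**Federated learning.** The formulation of hypothesis elicitation comes from [2]. Witt et al. [11] study a version of CA for federated learning that needs no estimate of the correlation matrix. Their analysis also starts from the expansion in [4].

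## 2 Formulation

Agent $i$ holds a hypothesis $f_i^*$ that maps features to labels in $[L]=\{1,\dots,L\}$, and reports a hypothesis $f$. The report may be randomized, using coins independent of everything else. The designer then draws $N\ge 3$ i.i.d. samples $(x_n,y_n)$, independently of the hypotheses. All probabilities are taken under agent $i$'s belief, in which $f_i^*$ is known and the other hypotheses may be uncertain.

The report is scored against reference labels $b_n$. With verification, $b_n=y_n$. Without verification, $b_n=f_j^*(x_n)$ for a truthful peer $j$. In both cases the pairs $(x_n,b_n)$ have a common law, that of a pair $(X,B)$, and $b_m$ is independent of $x_n$ for $m\ne n$. Write

$$A=f_i^*(X),\qquad R=f(X)$$

for the truthful and the reported prediction.

### 2.1 Peer prediction

**Correlated Agreement.** Let

$$\Delta(k,l)=\mathbb P(A=k,B=l)-\mathbb P(A=k)\,\mathbb P(B=l).$$

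Set $s(k,l)=1$ if $\Delta(k,l)>0$, and $s(k,l)=0$ otherwise. This matrix is fixed and does not depend on the report. Whenever $\mathbb P(A=k)>0$,

$$s(k,l)=1\iff \mathbb P(B=l\mid A=k)>\mathbb P(B=l).\tag{1}$$

> **Algorithm 1: CA for hypothesis elicitation [2].**
> 1. For each $n$, draw at random two distinct indices $n',n''$, both different from $n$.
> 2. Pay the agent
> $$S(f,B)=\sum_{n=1}^N\Big[s\big(f(x_n),b_n\big)-s\big(f(x_{n'}),b_{n''}\big)\Big].\tag{2}$$

**Reports.** In peer prediction, $A$ represents the agent's information about the reference. Accordingly, call a report *admissible* if it says nothing further about the reference:

$$\mathbb P(B=\cdot\mid A,R)=\mathbb P(B=\cdot\mid A).\tag{3}$$

This is the class of reports treated in [2]. The second equality in the main display of the proof of Theorem 2 there factors $\mathbb P(A=k,B=l,R=r)$ as $\mathbb P(A=k,B=l)\,\mathbb P(R=r\mid A=k)$, which is (3). It includes two cases of interest.

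- Under any belief, every report obtained by passing $f_i^*$ through a misreport transition matrix is admissible.
- If the agent believes that its hypothesis captures what the features say about the reference, so that $\mathbb P(B=\cdot\mid X)=\mathbb P(B=\cdot\mid A)$, then *every* hypothesis is admissible, by the tower property.

**Definition 1.** The mechanism *induces truthful reporting at a Bayesian Nash Equilibrium* if, when the other agents are truthful, every agent $i$ has
$$\mathbb E[S(f_i^*,B)]\ge \mathbb E[S(f,B)]\quad\text{for all admissible } f.$$

The definition in [2] leaves (3) unstated. Section 3.3 shows that it cannot simply be dropped.

## 3 Elicitation with verification

Here $B=Y$. We keep the letter $B$ because the arguments apply to either reference.

### 3.1 A warm-up case: three labels

Suppose the reference has prior $q=(0.5,0.3,0.2)$, and the prediction $A=k$ updates it to $p=(0.2,0.4,0.4)$. By (1), $s(k,\cdot)=(0,1,1)$. The bonus uses a reference $B$ with law $p$, and the penalty uses a reference $B'$ with law $q$. They can be drawn together as follows.

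| $(B,B')$ | $(1,1)$ | $(2,2)$ | $(3,3)$ | $(2,1)$ | $(3,1)$ |
|---|---|---|---|---|---|
| probability | 0.2 | 0.3 | 0.2 | 0.1 | 0.2 |
| score for reporting $k$ | 0 | 0 | 0 | 1 | 1 |
| score for any other label | 0 | 0 | 0 | $\le 1$ | $\le 1$ |

The truthful label is best in every column.

### 3.2 Eliciting an arbitrary hypothesis: a coupling approach

Such a table always exists, and this gives the main theorem.

**Theorem 1** (Theorem 2 of [2]). *CA induces truthful reporting at a Bayesian Nash Equilibrium. That is, $\mathbb E[S(f_i^*,B)]\ge\mathbb E[S(f,B)]$ for every admissible $f$.*

The coupling is a device of the proof, and the designer does not need to implement it. It preserves the mean of a payment but not its distribution, so it gives no stochastic dominance for the actual payments (compare [9]).

### 3.3 When can every hypothesis be allowed

Without (3), truthfulness can fail even for the Bayes optimal classifier. Let $L=2$, let $X$ be uniform on three points, and let $\mathbb P(Y=2\mid X)$ take the values $0,\frac25,\frac35$ on them. Then $\mathbb P(Y=2)=\frac13$. The Bayes optimal classifier predicts 2 on the third point only, and its matrix $s$ is the identity. Per sample, it earns
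$$\tfrac{11}{15}-\tfrac59=\tfrac{8}{45}$$
in expectation. The classifier that predicts 2 on the last two points earns
$$\tfrac23-\tfrac49=\tfrac{10}{45}.$$

Some condition is therefore needed. The coupling uses only the direction in which each probability moves, so a condition on signs is enough. Let $p_x=\mathbb P(B=\cdot\mid X=x)$ and $q=\mathbb P(B=\cdot)$.

**Theorem 2.** *Suppose that for almost every $x$ and every $l$,*
$$s(f_i^*(x),l)=\begin{cases}1&\text{if } p_x(l)>q(l),\\ 0&\text{if } p_x(l)<q(l).\end{cases}\tag{4}$$
*Then $\mathbb E[S(f_i^*,B)]\ge\mathbb E[S(f,B)]$ for every $f$, admissible or not. If $L=2$ and $s$ is the identity, then (4) is also necessary for this conclusion.*

## 4 Elicitation without verification

Now agent $i$ is scored against a randomly chosen peer $j$, using the matrix $s$ of that pair. No new argument is needed.

**Theorem 3** (Theorem 4 of [2]). *With peer references, CA induces truthful reporting at a Bayesian Nash Equilibrium.*

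**Rewarding accuracy.** The accuracy, market and robustness results of [2] for this setting rest on one identity, derived there by a long calculation. It is the noise invariance of peer loss, due to Liu and Guo [12, Lemma 2]. It too follows by making the bonus and the penalty cancel.

**Theorem 4** ([2, 12]). *Let $L=2$, with both classes having positive probability, and let $s$ be the identity. Suppose $B$ and $f(X)$ are conditionally independent given $Y$. Put $\alpha=\mathbb P(B=2\mid Y=1)$ and $\beta=\mathbb P(B=1\mid Y=2)$. Then, with the same $s$ on both sides,*
$$\mathbb E[S(f,B)]=(1-\alpha-\beta)\,\mathbb E[S(f,Y)].$$

Under a uniform prior, each penalty in $S(f,Y)$ has mean $\frac12$. The right side is then $N(1-\alpha-\beta)\big(\mathbb P(f(X)=Y)-\frac12\big)$. So if $\alpha+\beta<1$, the more accurate of two such classifiers is paid more in expectation.

## 5 Concluding remarks

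CA is truthful because its bonus and penalty can be drawn so that the truthful report earns the maximum whenever the two references differ. This proves the main theorem of [2] in both settings, for every report covered by the original proof. It also shows what is needed to allow all hypotheses. For binary labels, the agent's classifier must predict the label that the features make more likely than it was a priori.

## Appendix

### A. Proofs

#### Proof for Theorem 1

Let $B'$ be a copy of $B$ independent of everything else. Since $n'\ne n''$, each summand of (2) has the same mean as $s(R,B)-s(R,B')$. For the truthful report, $A$ takes the place of $R$.

Condition on any event $\{A=k,\,R=r\}$ of positive probability. By (3), $B$ has law $p=\mathbb P(B=\cdot\mid A=k)$, while $B'$ has law $q=\mathbb P(B=\cdot)$. The means we are comparing depend only on these two laws, so we may choose the joint law of $(B,B')$. For each $l$, put mass $\min\{p(l),q(l)\}$ on $B=B'=l$, and pair the leftovers of $p$ and $q$, which have equal total mass, in any way.

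If $B=B'$, both $k$ and $r$ earn 0. If $B\neq B'$, the two labels come from the leftovers, so $p(B)>q(B)$ and $p(B')<q(B')$. By (1), $k$ then earns $1-0$, and $r$ cannot earn more. ∎

#### Proof for Theorem 2

Repeat the proof of Theorem 1, conditioning on $X=x$ and $R=r$, with $k=f_i^*(x)$. Now $B$ has law $p_x$, and (4) replaces (1) in the last step.

Conversely, let $L=2$ and let $s$ be the identity. Then (4) fails at $x$ exactly when $p_x(k)<q(k)$. At such an $x$, the only outcome of the coupling with $B\ne B'$ is $(B,B')=(3-k,k)$, and it has positive probability. On it, $k$ earns $-1$ and the other label earns $1$. If these $x$ have positive probability, flipping $f_i^*$ on them strictly raises the expected payment. ∎

#### Proof for Theorem 3

Condition on the chosen peer $j$. Since $j$ is truthful, $b_n=f_j^*(x_n)$, and the proof of Theorem 1 applies as written. Average over $j$. ∎

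#### Proof for Theorem 4

First suppose $\alpha+\beta\le1$. Let $Y'$ be an independent copy of $Y$. By one further independent draw, set
$$(B,B')=\begin{cases}(Y,Y')&\text{with probability }1-\alpha-\beta,\\ (2,2)&\text{with probability }\alpha,\\ (1,1)&\text{with probability }\beta.\end{cases}$$
This $B$ has error rates $\alpha,\beta$ and is conditionally independent of $R$ given $Y$. Also, $B'$ has the law of $B$ and is independent of $R$. Hence $s(R,B)-s(R,B')$ has the mean of a summand of $S(f,B)$. It equals $s(R,Y)-s(R,Y')$ in the first case and 0 in the other two, which proves the identity.

If $\alpha+\beta>1$, exchange the two values of $B$. This negates both $S(f,B)$ and $1-\alpha-\beta$, and returns us to the first case. ∎
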